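# Two-Logics Judgment Aggregation: the List–Pettit Problem Is Undecidable in Linear and Relevant Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porello proposed to escape the impossibility theorem of List and Pettit by letting individuals reason classically while holding the group to a substructural logic. We ask which finite agendas then admit, for every odd number of voters, an anonymous, neutral and independent procedure with complete and robustly consistent outcomes. When the collective logic is classical, three voters settle the question. We prove that it is undecidable when the collective logic is the Lambek calculus, multiplicative linear logic with or without additives, affine logic, Łukasiewicz logic, or any axiomatic extension of the relevant logic R strictly weaker than classical logic. No algorithm even separates two extreme cases. In one, such a procedure exists and follows every majority above 51%. In the other, every procedure meeting the conditions other than anonymity leaves some voter a share of power bounded away from zero. The agendas use multiplicative connectives and, as in List and Pettit's theorem, procedures need not be monotone.

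## 1. Introduction

Judgment aggregation (JA) studies how a group can take a position on logically connected propositions, given the positions of its members. It began with a negative result. List and Pettit (2002) considered agendas containing two atoms and their conjunction. They showed that no procedure treats the voters equally, decides all propositions by the same issue-by-issue method, and always returns a complete and consistent set.

Much of the later theory determines exactly which agendas suffer from such an impossibility. For classical logic this has been achieved by finite combinatorial conditions, cf. Nehring and Puppe (2007), Dietrich and List (2007), and Dokow and Holzman (2010). In particular, if the conditions of List and Pettit can be met for every odd number of voters, then the majority rule or the parity rule meets them.

Porello (2013, 2017) suggested that the fault lies with the logic. In his *two-logics* model, individuals reason classically and the outcome is assessed in a weaker system. He showed that the majority rule is then consistent on every agenda of additive linear logic. He also showed that it can fail once multiplicative connectives are present, in the Lambek calculus, in linear logic and in relevant logic. Those connectives include the implication, which is a principal reason for adopting these logics.

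The failure of majority does not tell us whether another procedure succeeds. So the basic question remains: *on which agendas does the List–Pettit impossibility survive the weakening of the collective logic?* We call this the List–Pettit problem.

We prove that the problem is undecidable for each of the three logics just named, and for every logic satisfying a semantic condition that we call tolerance. Hence no effectively checkable agenda property can do for these logics what the classical characterisations do. Among the axiomatic extensions of R contained in classical logic, the problem is decidable only for classical logic itself. Nor can majority and parity be replaced by a longer list of computable rules. On some agenda, a single rule based on vote shares works for all odd electorates, but no computable one does.

The proof has three steps. First, substructural agendas can express any pair of an individual constraint and a weaker collective constraint. Second, suitable pairs force a voting rule to look like a weighted vote on every small algebra of coalitions. If no voter is powerful, these local weights must obey the same prescribed linear inequalities as the actual vote shares. Third, such inequalities suffice to write a tiling problem into the treatment of close votes. Tilings were used for a related purpose by Larrauri (2025), whose work is compared with ours in Section 9.

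Sections 2 and 3 fix the logics and the model, and state the main theorem. Section 4 treats classical and intuitionistic collective reasoning. Sections 5, 6 and 7 carry out the three steps. Section 8 gives extensions, Section 9 discusses related work, and Section 10 lists what remains open.

## 2. Background on substructural logics

Our formulas are built from atoms by $\otimes$, $\multimap$ and $\neg$. A logic may have further connectives, but the agendas we construct do not use them. Classical logic CL and intuitionistic logic IL read $\otimes$ as conjunction and $\multimap$ as implication. In the Lambek calculus, $\otimes$ is the product, $A\multimap B$ is $A\backslash B$, and $\neg A$ is $A\backslash\bot$. We write MLL and MALL for multiplicative and multiplicative-additive linear logic. The relevant logic R is taken with its multiplicative unit.

A finite list $\Gamma$ is *$L$-inconsistent* if $L$ proves $\Gamma\vdash$ (or $\Gamma\vdash\bot$). Throughout, $L$ lies between the Lambek calculus and CL: lists inconsistent in the Lambek calculus are $L$-inconsistent, and $L$-inconsistent lists are classically inconsistent. From the lower bound we need only the sequents

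$$A_1,\dots,A_m,\; B\otimes\bigl(B\multimap\neg(A_1\otimes\dots\otimes A_m)\bigr)\;\vdash\;\bot. \tag{1}$$

They follow by cut from $A_1,\dots,A_m\vdash A_1\otimes\dots\otimes A_m$, from $B\otimes(B\multimap E)\vdash E$, and from $C,\neg C\vdash\bot$. No structural rule is used.

**Definition 1.** A logic $L$ is *tolerant* if there is an algebra for $\otimes,\multimap,\neg$, containing the two-element Boolean algebra $\{0,1\}$ as a subalgebra, such that:

1. no valuation gives the value $1$ to all members of an $L$-inconsistent list;
2. some classical contradiction $\sigma$ has the value $1$ under some valuation.

Any logic weaker than a tolerant one is tolerant.

**Proposition 2.** *The Lambek calculus, MLL, MALL, affine logic and Łukasiewicz logic are tolerant. So is every axiomatic extension of R strictly weaker than CL, including R itself.*

*Proof.* The first five logics are sound for the three-valued Łukasiewicz algebra $\{0,\frac12,1\}$, in which an inconsistent list has product $0$. The contradiction $(s\multimap\neg s)\otimes(\neg s\multimap s)$ has the value $1$ at $s=\frac12$.

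Axiomatic extensions of R correspond to varieties of De Morgan monoids. If the extension is strictly weaker than CL, its variety has a finitely generated, subdirectly irreducible member that is not Boolean. This algebra has at least three elements. By Moraschini, Raftery and Wannenburg (2019, Lemma 2.3 and Theorems 3.2 and 5.3), it has a least element $0$ and a greatest element $1$, the three connectives act classically on $\{0,1\}$, and $1\otimes a=1$ for every $a\ne0$.

Thus $(s'\otimes s)\otimes\neg s$ has the value $1$ when $s'=1$ and $s\notin\{0,1\}$. An inconsistent list is nonempty and has product at most $\neg e$, where $e$ is the monoid unit. The algebra is nontrivial, so $e\neq0$ and $\neg e\ne1$. This gives condition 1. ∎

## 3. A model of two-logics judgment aggregation

We use the model of Porello (2017). The *complement* ${\sim}\varphi$ is $\psi$ if $\varphi=\neg\psi$, and is $\neg\varphi$ otherwise. An *agenda* $\Phi$ is a finite list of distinct formulas, closed under complements, with no classical tautologies or contradictions. Subsets of $\Phi$ inherit its order, which matters only in the absence of exchange. A subset is *robustly consistent* in $L$ if none of its sublists is $L$-inconsistent.

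Let $N=\{1,\dots,n\}$ be the set of voters. Its subsets are *coalitions*. A *profile* $\mathbf J$ gives each voter a complete and classically consistent subset of $\Phi$. We write $N_\varphi$ for the coalition accepting $\varphi$.

### 3.1 Aggregation procedures

A *procedure* $F$ maps profiles to subsets of $\Phi$. We consider the following axioms.

- **Weak rationality (WR).** Each outcome contains exactly one of $\varphi$ and ${\sim}\varphi$, for every $\varphi\in\Phi$.
- **Anonymity (A).** Permuting the voters does not change the outcome.
- **Neutrality (N).** If $N_\varphi=N_\psi$ in a profile, its outcome contains both formulas or neither.
- **Independence (I).** Whether $\varphi$ is in the outcome depends only on $N_\varphi$.

**Definition 3.** A procedure is *admissible* for $L$ if it satisfies (WR), (N) and (I), and all its outcomes are robustly consistent in $L$. An agenda is a *possibility agenda* for $L$ if it has an anonymous admissible procedure for every odd $n$. The *List–Pettit problem* for $L$ is to decide whether a given agenda is a possibility agenda.

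Any family $W$ of coalitions defines a procedure $F_W(\mathbf J)=\{\varphi: N_\varphi\in W\}$. We call the members of $W$ *winning* and write $\chi_W$ for its characteristic function. The family need not be closed under supersets. It is *self-dual* if exactly one of $C$ and $N\setminus C$ is winning, for every $C$.

**Definition 4.** Suppose $\emptyset\notin W$ and $N\in W$. A coalition is *effective* if it contains a winning coalition, so that it can secure acceptance when all outsiders vote against. The *power* of a voter is the probability that, in a uniformly random ordering of $N$, this voter completes the first effective initial segment.

This is the Shapley–Shubik index of the game of effective coalitions. The powers sum to $1$, and under anonymity each equals $1/n$.

### 3.2 Summary of results

A *tile set* is a finite set $T$ with an element $\tau_0$ and relations $H,V\subseteq T^2$. A *tiling* assigns a tile to each $(i,j)\in\mathbb N^2$, with $\tau_0$ at $(0,0)$. The tiles at $(i,j)$ and $(i+1,j)$ must be related by $H$, and those at $(i,j)$ and $(i,j+1)$ by $V$. The existence of a tiling is $\Pi^0_1$-complete, and some tile set has tilings but no computable one. These facts come from the standard simulation of Turing machines, cf. Börger, Grädel and Gurevich (1997), Hanf (1974), and Larrauri (2025, Proposition 4.2).

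**Theorem 5.** *Let $L$ be tolerant. From a tile set $T$ one can compute an agenda $\Phi_T$, in the connectives $\otimes,\multimap,\neg$, with the following properties.*

*(a) If $T$ has a tiling, then for every odd $n$ there is an anonymous admissible procedure on $\Phi_T$. It agrees with the majority rule on every formula accepted by fewer than 49% or more than 51% of the voters.*

*(b) If $T$ has no tiling, there is $\delta>0$ such that, for every $n$, every admissible procedure on $\Phi_T$ has the form $F_W$ and gives some voter power at least $\delta$. In particular, none is anonymous when $n>1/\delta$.*

**Corollary 6.** *For every tolerant logic $L$, the List–Pettit problem is $\Pi^0_1$-hard. It is $\Pi^0_1$-complete if $L$ is recursively axiomatised.*

*Proof.* Hardness is immediate from Theorem 5. If $L$ is recursively axiomatised, robust consistency is a $\Pi^0_1$ property. For each $n$ there are finitely many procedures and profiles, so being a possibility agenda is $\Pi^0_1$ as well. ∎

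By part (b), undecidability persists if we ask only for infinitely many $n$. It also persists if anonymity is weakened to the requirement that all voters have equal power.

| Collective logic | List–Pettit problem |
|---|---|
| Additive linear logic, additive agendas | always possible (Porello, 2017) |
| CL, IL and the logics between them | decidable (Proposition 7) |
| Lambek calculus, MLL, MALL, R | $\Pi^0_1$-complete |
| Affine logic, Łukasiewicz logic | $\Pi^0_1$-complete |
| Any axiomatic extension of R strictly weaker than CL | $\Pi^0_1$-hard |

*Table 1. The problem for classical voters and various collective logics.*

## 4. Judgment aggregation in classical and intuitionistic logic

The classical case is essentially known, cf. Dietrich and List (2007) and Dokow and Holzman (2010). We include the argument for comparison.

**Proposition 7.** *Let $L$ lie between IL and CL. An agenda is a possibility agenda for $L$ iff it has an anonymous admissible procedure for three voters.*

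*Proof.* By Glivenko's theorem, $L$-inconsistency is classical inconsistency. Suppose a three-voter procedure exists. If all minimally inconsistent subsets have size at most two, the majority rule works for every odd $n$, since any two majorities meet. Otherwise let $\varphi,\psi,\xi$ be distinct members of a minimally inconsistent set $\Gamma$.

By (I), each formula has its own family of winning coalitions. Call two formulas *linked* if they can be both true and can be both false. By (N), linked formulas have the same family. Every formula is linked to $\varphi$ or to ${\sim}\varphi$. By minimality, $\varphi,{\sim}\psi,\xi,{\sim}\varphi$ is a chain of links. So the procedure is $F_W$ for a single self-dual $W$.

If $\emptyset\in W$, unanimous profiles show that reversing all judgments preserves consistency, and we may replace $W$ by $2^N\setminus W$. So assume $\emptyset\notin W$. Then $W$ is majority or parity, the family of coalitions of odd size. Majority fails when the voters accept $\Gamma\setminus\{\varphi\}$, $\Gamma\setminus\{\psi\}$ and $\Gamma\setminus\{\xi\}$ respectively. Hence $W$ is parity. Feeding its outcome back in with two further voters, repeatedly, shows that parity is consistent for every odd $n$. ∎

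The last step treats a collective outcome as an individual judgment. That is not permitted when the two logics differ.

## 5. Judgment aggregation in tolerant logics

A *constraint pair* consists of sets $X\subseteq Y\subsetneq\{0,1\}^m$ such that every coordinate takes both values on $X$. A family $W$ *preserves* $(X,Y)$ if, whenever each voter $i$ holds a vector $x^i\in X$, the vector with coordinates $\chi_W(\{i:x^i_j=1\})$, $1\le j\le m$, belongs to $Y$. We show that every constraint pair is represented by an agenda.

Fix a tolerant $L$ and its contradiction $\sigma$. By functional completeness, there are formulas $\rho_1,\dots,\rho_m$, sharing no atom with $\sigma$, whose vectors of classical truth values are exactly the members of $X$. Take fresh atoms $q_1,\dots,q_m,u$. Write $A^1=A$ and $A^0=\neg A$. For $1\le j\le m$, $z\in\{0,1\}^m\setminus Y$ and $e\in\{0,1\}$, put

$$A_j=(\neg\sigma\multimap\rho_j)\otimes(\sigma\multimap q_j),$$

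$$E_z=\neg(A_1^{z_1}\otimes\dots\otimes A_m^{z_m}),\qquad D_{z,e}=u^e\otimes(u^e\multimap E_z).$$

The agenda $\Phi(X,Y)$ lists the *issues* $A_1,\neg A_1,\dots,A_m,\neg A_m$, followed by the *laws* $D_{z,e}$ and $\neg D_{z,e}$. The role of $\sigma$ is to release the group from the classical connections between the issues. The laws then restore those connections that $Y$ requires. For $y\in\{0,1\}^m$ and $e\in\{0,1\}$, let

$$J(y,e)=\{A_j^{y_j}:1\le j\le m\}\cup\{D_{z,e},\,\neg D_{z,1-e}:z\notin Y\}.$$

**Lemma 8.** *The complete, classically consistent subsets of $\Phi(X,Y)$ are the sets $J(x,e)$ with $x\in X$. The set $J(y,e)$ is robustly consistent in $L$ iff $y\in Y$.*

*Proof.* Classically $\sigma$ is false, so $A_j$ is equivalent to $\rho_j$. Since $X\subseteq Y$, each $E_z$ is a tautology, and $D_{z,e}$ is equivalent to $u^e$. This proves the first claim. It also shows that all formulas of the agenda are contingent.

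If $y\notin Y$, then $J(y,e)$ has the sublist $A_1^{y_1},\dots,A_m^{y_m},D_{y,e}$, which is inconsistent by (1).

If $y\in Y$, use the algebra of Definition 1. Value the atoms of $\sigma$ so that $\sigma=1$. Put $q_j=y_j$ and $u=e$, and give the atoms of the $\rho_j$ the value $0$. The rest of the evaluation takes place in $\{0,1\}$. It gives $A_j=y_j$, and $E_z=1$ for all $z\notin Y$. So every member of $J(y,e)$ has the value $1$, and no sublist is inconsistent. ∎

**Theorem 9.** *Let $L$ be tolerant. The admissible procedures on $\Phi(X,Y)$ are exactly the $F_W$ with $W$ self-dual and preserving $(X,Y)$.*

*Proof.* Let $F$ satisfy (WR), (N) and (I). By (I), each formula $\varphi$ has a family $W_\varphi$. A voter holding $J(x,e)$ judges the issues according to $x$ and the laws according to $e$, and these vary independently. So for any issue $\varphi$, law $\psi$ and coalition $C$, some profile has $N_\varphi=N_\psi=C$. By (N), $W_\varphi=W_\psi$. Hence $F=F_W$ for a single $W$, which is self-dual by (WR).

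Conversely, every self-dual $W$ gives a procedure satisfying the three axioms. At the profile $(J(x^i,e^i))_{i\in N}$ its outcome is $J(y,e)$, where $y_j=\chi_W(\{i:x^i_j=1\})$ and $e=\chi_W(\{i:e^i=1\})$. By Lemma 8, all these outcomes are robustly consistent iff $W$ preserves $(X,Y)$. ∎

**Example.** The discursive dilemma has $X=\{111,100,010,000\}$. Let $Y=X\cup\{110\}$. The majority rule is admissible on $\Phi(X,Y)$ and, for odd $n\ge3$, is not admissible on $\Phi(X,X)$. Yet the two agendas contain the same propositions up to classical equivalence.

## 6. Locally weighted procedures

We now design constraint pairs that control how a procedure treats close votes. Fix

$$\theta=\tfrac{49}{100},\qquad \eta=\tfrac1{200},\qquad Z=(\theta+\eta,\tfrac12).$$

**Definition 10.** A *condition* is a pair $(O,B)$, where $B\subseteq\{0,1\}^r$ and $O\subseteq Z^r$ is the solution set of finitely many strict inequalities $a_0+a_1u_1+\dots+a_ru_r>0$ with integer coefficients. An *open system* $\Sigma$ is a finite nonempty set of conditions. A *solution on* $D\subseteq Z$ is a map $c:D\to\{0,1\}$ such that $(c(u_1),\dots,c(u_r))\in B$ whenever $(O,B)\in\Sigma$ and $(u_1,\dots,u_r)\in O\cap D^r$.

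Fix an open system $\Sigma$ for the rest of this section.

**Definition 11.** Let $\mathcal A$ be a Boolean algebra of coalitions. A *weighting* of $\mathcal A$ for $W$ is a probability measure $\lambda$ on $\mathcal A$ such that, for all $C,C_1,\dots,C_r\in\mathcal A$:

- **(W1)** if $C\in W$, then $\lambda(C)\ge\theta$;
- **(W2)** if $\theta\le\lambda(C)\le\theta+\eta$, then $C\in W$;
- **(W3)** if $(O,B)\in\Sigma$ and $(\lambda(C_1),\dots,\lambda(C_r))\in O$, then $(\chi_W(C_1),\dots,\chi_W(C_r))\in B$.

The family $W$ is *$k$-locally weighted* if every algebra of coalitions with at most $k$ atoms has a weighting.

The weightings of different algebras need not be compatible. Since $3\theta>1$, a $k$-locally weighted family with $k\ge4$ has no three pairwise disjoint winning coalitions.

**Lemma 12.** *From $\Sigma$ and $k\ge4$ one can compute a constraint pair $(X,Y)$ that is preserved by exactly the self-dual, $k$-locally weighted families.*

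*Proof.* Let $[k]=\{1,\dots,k\}$, and take the nonempty proper subsets $S$ of $[k]$ as coordinates. For each *type* $t\in[k]$, let $X$ contain the vector that has a $1$ at $S$ iff $t\in S$.

Let $Y$ consist of the characteristic vectors of the self-dual families $G\subseteq2^{[k]}$ for which $2^{[k]}$ has a weighting. Such a $G$ omits $\emptyset$ by (W1) and so contains $[k]$. It is therefore determined by its vector. Point masses show that $X\subseteq Y$. Membership in $Y$ is a sentence of linear real arithmetic, so $Y$ is computable.

An assignment of vectors in $X$ to the voters is a map $\pi:N\to[k]$. Its outcome under $W$ is the vector of $G_\pi=\{S:\pi^{-1}(S)\in W\}$. If $W$ is self-dual and $k$-locally weighted, take a weighting $\lambda$ of the algebra of the sets $\pi^{-1}(S)$. Then $G_\pi$ is self-dual and $S\mapsto\lambda(\pi^{-1}(S))$ is a weighting for it. So $W$ preserves $(X,Y)$.

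Conversely, let $W$ preserve $(X,Y)$. Give every voter type $k$. If $\emptyset$ were winning, the outcome would accept $\{1\}$, $\{2\}$ and $\{3\}$, contrary to (W1). So $\emptyset\notin W$, and self-duality of the outcome gives $N\in W$. It follows that every $G_\pi$ is self-dual and has a weighting. In particular $W$ is self-dual.

Let $\mathcal A$ have atoms $C_1,\dots,C_l$ with $l\le k$, and let $\pi$ send $C_t$ to $t$. For $C\in\mathcal A$ put $S(C)=\{t\in[k]:C_{\min(t,l)}\subseteq C\}$. This is a Boolean homomorphism with $\pi^{-1}(S(C))=C$. Composing it with a weighting for $G_\pi$ gives a weighting of $\mathcal A$. ∎

### 6.1 From local weights to vote shares

Condition (W3) speaks of unknown weights. We shall transfer it to vote shares, using one value of $k$ however close the shares are to the boundary of $O$.

A *region* is a finite union of intervals $[s,s')\subseteq[0,1)$, and $|I|$ denotes its length.

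**Lemma 13.** *Let $p\in[\frac16,\frac12]$ and let $M$ be a positive integer. Let $w:[0,1)\to\{-M,\dots,M\}$ have regions as level sets, with $\int w>0$. Put $\beta=8M$. There are regions $I_1^+,\dots,I_\beta^+$ of length greater than $p$ and $I_1^-,\dots,I_\beta^-$ of length less than $p$ such that*

$$w=\sum_{j=1}^\beta \mathbf 1_{I_j^+}-\sum_{j=1}^\beta \mathbf 1_{I_j^-}. \tag{2}$$

*Proof.* Choose $b$ with $\frac18\le b<p$ and $\beta(p-b)<\int w$. Let $I_j^-$ be $[(j-1)b,jb)$ reduced modulo $1$. These regions cover each point $\lfloor\beta b\rfloor$ or $\lceil\beta b\rceil$ times, hence between $M$ and $4M$ times. So $v=w+\sum_j\mathbf 1_{I_j^-}$ takes values in $\{0,\dots,\beta\}$, and $\int v>\beta p$.

Cut each level set $\{v=h\}$ into $\beta$ regions of equal length. Put the $s$-th of them into the $h$ sets $I_s^+,\dots,I_{s+h-1}^+$, with indices modulo $\beta$. Then $v=\sum_j\mathbf 1_{I_j^+}$, and each $I_j^+$ has length $\frac1\beta\int v>p$. ∎

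A *placement* is a map from the voters to $[0,1)$. Given one, let $N(I)$ be the coalition placed in $I$, and put

$$c_W(u)=\chi_W\bigl(N([0,u))\bigr).$$

**Lemma 14.** *From $\Sigma$ one can compute $k\ge4$ with the following property. Let $p\in[\frac16,\frac12]$, $(O,B)\in\Sigma$ and $(u_1,\dots,u_r)\in O$. Then there are finite sets of regions $\mathcal I^+$ and $\mathcal I^-$, of lengths greater and less than $p$ respectively, such that*

$$(c_W(u_1),\dots,c_W(u_r))\in B$$

*for every self-dual, $k$-locally weighted $W$ and every placement in which $N(I)$ is effective for all $I\in\mathcal I^+$ and for no $I\in\mathcal I^-$.*

*Proof.* Cut $[0,1)$ into $3600$ equal intervals, and call the coalitions placed in them *pieces*. Let $t=\lfloor3600p\rfloor+1$, so that $600<t\le1801$. Put all unions of $t$ of these intervals into $\mathcal I^+$, and all unions of $t-2$ of them into $\mathcal I^-$.

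For each inequality $a_0+\sum_ia_iu_i>0$ defining $O$, apply Lemma 13 to

$$w=a_0+\sum_{i=1}^ra_i\mathbf 1_{[0,u_i)},\qquad M=\sum_{i=0}^r|a_i|.$$

Add the resulting regions to $\mathcal I^+$ and $\mathcal I^-$.

Given $W$ and a placement as in the statement, let $\mathcal A$ be generated by:

- the pieces and the coalitions $N([0,u_i))$;
- the coalitions $N(I)$ for $I\in\mathcal I^+\cup\mathcal I^-$;
- one winning subcoalition of $N(I)$ for each $I\in\mathcal I^+$.

The number of generators has a bound $g$ computable from $\Sigma$ alone, because $\beta$ in Lemma 13 depends only on the coefficients. Take $k=2^g$, and let $\lambda$ be a weighting of $\mathcal A$. By (W1),

$$\lambda(N(I))\ge\theta\quad\text{for all } I\in\mathcal I^+. \tag{3}$$

We shall twice use the following observation. Suppose an increasing chain of non-winning members of $\mathcal A$ starts with weight below $\theta$, and each step adds weight at most $\eta$. Then the whole chain stays below $\theta$. Otherwise its first member of weight at least $\theta$ would be winning, by (W2).

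*Every piece has weight at most $\eta$.* Suppose a piece $P$ is heavier. Fewer than $200$ pieces are heavier than $\eta$, so we can choose $t$ pieces of weight at most $\eta$. By (3), their total weight is at least $\theta$. Discard the three lightest, which together weigh at most $3/t<\eta$. The union $U$ of the others satisfies $\lambda(U)>\theta-\eta$, so $\lambda(P\cup U)>\theta$.

The coalition $P\cup U$ is a union of $t-2$ pieces, so none of its subsets is winning. Consider the chain that starts at $P$ and adds the pieces of $U$ one at a time. It ends above $\theta$, so the observation forces $\lambda(P)\ge\theta$. But the complement of $P\cup U$ is winning by self-duality, so it also has weight at least $\theta$. The total weight then exceeds $3\theta-\eta>1$, a contradiction.

Now let $I\in\mathcal I^-$. Build $N(I)$ from $\emptyset$ by adding its intersections with the pieces one at a time. No member of this chain is winning, so

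$$\lambda(N(I))<\theta\quad\text{for all } I\in\mathcal I^-. \tag{4}$$

Finally, evaluate identity (2) at the position of each voter and integrate against $\lambda$. By (3) and (4),

$$a_0+\sum_{i=1}^ra_i\,\lambda\bigl(N([0,u_i))\bigr)=\sum_{j=1}^\beta\lambda(N(I_j^+))-\sum_{j=1}^\beta\lambda(N(I_j^-))>0.$$

This holds for each inequality defining $O$. So the vector of weights of the coalitions $N([0,u_i))$ lies in $O$, and (W3) gives the conclusion. ∎

### 6.2 The distribution of power

For an upward closed family $G$ with $\emptyset\notin G$ and $N\in G$, let $\mu_s(G)$ be the probability that a coalition belongs to $G$ when each voter joins it independently with probability $s$. The *critical probability* of $G$ is the $s$ with $\mu_s(G)=\frac12$. We use the following theorem, cf. also Brakensiek, Guruswami and Sandeep (2021).

**Theorem 15 (Kalai, 2004).** *Let $G_1,G_2,\dots$ be such families. Suppose that their largest Shapley–Shubik indices tend to $0$ and their critical probabilities tend to $p\in(0,1)$. Then $\mu_s(G_\nu)\to0$ for $s<p$, and $\mu_s(G_\nu)\to1$ for $s>p$.*

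For anonymous families this is the law of large numbers, which is all that Corollary 6 needs.

**Proposition 16.** *Let $k$ be given by Lemma 14.*

*(a) If $\Sigma$ has a solution on $Z$, there is a function $f$, equal to $0$ on $[0,\theta)$ and to $1$ on $(1-\theta,1]$, such that $W=\{C:f(|C|/n)=1\}$ is self-dual and $k$-locally weighted for every odd $n$.*

*(b) Otherwise, there is $\delta>0$ such that every self-dual, $k$-locally weighted family gives some voter power at least $\delta$.*

*Proof.* (a) Let $f$ be $0$ on $[0,\theta)$, be $1$ on $[\theta,\theta+\eta]$, and agree with a solution on $Z$. For $u>\frac12$ put $f(u)=1-f(1-u)$. As $n$ is odd, the share $\frac12$ never occurs, and $W$ is self-dual. The measure $\lambda(C)=|C|/n$ is a weighting of every algebra.

(b) We prove the contrapositive. Let $W_1,W_2,\dots$ be self-dual, $k$-locally weighted families whose largest powers tend to $0$. Let $G_\nu$ be the family of effective coalitions of $W_\nu$, with critical probability $p_\nu$. Place the voters independently and uniformly in $[0,1)$. Then $N(I)$ is effective with probability $\mu_{|I|}(G_\nu)$.

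Half of all coalitions are winning, so $p_\nu\le\frac12$. If $p_\nu\le\frac16$, then among six disjoint intervals of length $\frac16$ the expected number with an effective coalition is at least three. Some placement would then give three disjoint winning coalitions, which is impossible. Passing to a subsequence, we may therefore assume $p_\nu\to p\in[\frac16,\frac12]$.

Take finitely many *instances*, each consisting of a condition $(O,B)$ and a point of $O$. Lemma 14 attaches finitely many regions to them. By Theorem 15, with probability tending to $1$, all these regions of length greater than $p$ have effective coalitions and none of those of length less than $p$ does. So for some $\nu$ and some placement, $c_{W_\nu}$ satisfies all the chosen instances. Each instance defines a closed subset of the compact space $\{0,1\}^Z$. Hence some map satisfies all instances, and it is a solution on $Z$. ∎

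## 7. Tilings and close votes

An open system cannot state an equation between its variables. We therefore store each tile on a whole interval, and recognise neighbouring intervals by strict inequalities.

**Lemma 17.** *From a tile set $T$ one can compute an open system $\Sigma_T$ such that:*

1. *if $T$ has a tiling, then $\Sigma_T$ has a solution on $Z$;*
2. *if $\Sigma_T$ has a solution on a dense set $D\subseteq Z$, then $T$ has a tiling. If $D$ is a decidable set of rationals and the solution is computable, there is a computable tiling.*

*Proof.* We first use several predicates on $(0,1)$: a predicate $\kappa$, and $P_\tau$ for each tile $\tau$. For $\omega=(x,x',y,y')$, abbreviate

$$\begin{aligned}
\mathrm{same}(v,v')&:\quad v<v'<2v\ \text{ and }\ \kappa(v)=\kappa(v');\\
\mathrm{next}(v,v')&:\quad v<v'<2v\ \text{ and }\ \kappa(v)\ne\kappa(v');\\
\mathrm{cell}(z;\omega)&:\quad \mathrm{next}(x,x'),\ \ \mathrm{same}(y,y'),\ \ y'<x,\ \text{ and }\ x'+y<z<x+y'.
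\end{aligned}$$

Let $\omega_1=(x_1,x_1',y_1,y_1')$. We impose the following for all values of the variables in $(0,1)$.

- **(C1)** If $x>\frac12$, then $\kappa(x)=0$.
- **(C2)** If $\mathrm{same}(y,y')$ and $y<2x<y'$, then $\kappa(x)\ne\kappa(y)$.
- **(C3)** If $z>\frac34$, then $P_{\tau_0}(z)$.
- **(C4)** If $\mathrm{cell}(z_\tau;\omega)$ for every $\tau\in T$, then $P_\tau(z_\tau)$ for some $\tau$.
- **(C5)** For $(\tau,\tau')\notin V$: if $\mathrm{cell}(z;\omega)$, $\mathrm{cell}(z_1;\omega_1)$, $\mathrm{next}(y_1',y)$ and $\mathrm{next}(x,x_1')$, then not both $P_\tau(z)$ and $P_{\tau'}(z_1)$.
- **(C6)** For $(\tau,\tau')\notin H$: as in (C5), with $\mathrm{same}(x_1',x)$ in place of $\mathrm{next}(x,x_1')$.

Each clause says that certain strict linear inequalities imply a Boolean combination of predicate values. In each clause, every variable is the argument of just one predicate. Choose disjoint rational open subintervals of $Z$, one for each predicate, and move each predicate and its variables there by an increasing affine map. The clauses become an open system $\Sigma_T$. A solution on a dense set yields predicates, each defined on a dense subset of $(0,1)$, that satisfy the clauses wherever they are defined.

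Let $K_a=[2^{-a-1},2^{-a})$ for $a\ge0$, and write $\ell(v)=a$ for $v\in K_a$.

*Proof of 1.* Put $\kappa(v)=\ell(v)\bmod2$. If $z$ is not a power of $\frac12$, give it the *address* $(a,b)$, where $a=\ell(z)$ and $b=\ell(z-2^{-a-1})$. Note that $b>a$. Let $P_\tau(z)$ hold iff $z$ has an address $(a,b)$ and the tiling has $\tau$ at $(a,b-a-1)$.

If $v<v'<2v$, then $\ell(v)-\ell(v')\in\{0,1\}$. So $\mathrm{same}(v,v')$ implies $\ell(v)=\ell(v')$, and $\mathrm{next}(v,v')$ implies $\ell(v)=\ell(v')+1$. Clauses (C1) and (C2) now follow. Clause (C3) holds because points above $\frac34$ have address $(0,1)$.

Suppose $\mathrm{cell}(z;\omega)$, and let $a=\ell(x')$. Then $x<2^{-a-1}\le x'$, so

$$y<z-2^{-a-1}<y'<2^{-a-1}.$$

Thus $z$ has address $(\ell(x'),\ell(y))$, which gives (C4). If $z$ has address $(a,b)$, the premises of (C5) give $z_1$ the address $(a,b+1)$, and those of (C6) give it $(a+1,b+1)$. These represent the vertical and the horizontal neighbour, so both clauses hold.

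*Proof of 2.* We claim that $\kappa=a\bmod2$ on the interior of $K_a$, wherever it is defined. For $a=0$ this is (C1). If $x$ is interior to $K_{a+1}$, choose $y<2x<y'$ interior to $K_a$ and in the domain of $\kappa$. By induction $\mathrm{same}(y,y')$ holds, and (C2) gives the claim for $x$.

For $0\le a<b$ put $d=2^{-a-1}$ and $h=2^{-b}/16$, so that $16h\le d$. Define

$$\omega_{a,b}=(d-h,\ d+h,\ 10h,\ 14h),\qquad U_{a,b}=(d+11h,\ d+13h).$$

The entries of $\omega_{a,b}$ are interior to $K_{a+1},K_a,K_b,K_b$ respectively. Reading $\kappa$ as $\ell\bmod2$, we have $\mathrm{cell}(z;\omega_{a,b})$ for all $z\in U_{a,b}$.

With $\omega=\omega_{a,b}$, the remaining premises of (C5) hold for $\omega_1=\omega_{a,b+1}$, where $y_1'=7h$ and $x_1'=d+h/2$. Those of (C6) hold for $\omega_1=\omega_{a+1,b+1}$, where $y_1'=7h$ and $x_1'=(d+h)/2$. All inequalities are strict. So in each application of a clause, the entries of $\omega$ and $\omega_1$ can be moved slightly into the domain of $\kappa$.

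For each $a<b$ and each $\tau$, fix a point $z^\tau_{a,b}\in U_{a,b}$ in the domain of $P_\tau$. By (C4), $P_\tau(z^\tau_{a,b})$ holds for some $\tau$. Order the tiles with $\tau_0$ first, and put the first such $\tau$ at $(a,b-a-1)$. Since $U_{0,1}\subseteq(\frac34,1)$, clause (C3) puts $\tau_0$ at the origin. By (C5) and (C6), the result is a tiling. Under the effectiveness assumptions, the points $z^\tau_{a,b}$ can be found by search, so the tiling is computable. ∎

*Proof of Theorem 5.* Compute $\Sigma_T$ by Lemma 17, then $k$ by Lemma 14, then $(X,Y)$ by Lemma 12. Let $\Phi_T=\Phi(X,Y)$. By Theorem 9 and Lemma 12, its admissible procedures are the $F_W$ with $W$ self-dual and $k$-locally weighted. By Lemma 17, $\Sigma_T$ has a solution on $Z$ iff $T$ has a tiling. Both parts now follow from Proposition 16. ∎

## 8. Extensions

Propositions 2 and 7, with Corollary 6, settle all the relevant logics between R and CL.

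**Corollary 18.** *Let $L$ be an axiomatic extension of R contained in CL. The List–Pettit problem for $L$ is decidable iff $L=\mathrm{CL}$.*

For a tolerant logic, the three voters of Proposition 7 cannot be replaced by any bound computable from the agenda. Otherwise we could decide the tiling problem by testing, up to that bound, whether an anonymous family preserves $(X,Y)$.

Possibility may also require rules that cannot be computed. A *proportional rule* is a map $f$ from the rationals in $[0,1]$ with odd denominator to $\{0,1\}$. For each odd $n$, it accepts $\varphi$ iff $f(|N_\varphi|/n)=1$. Majority and parity are both proportional rules.

**Theorem 19.** *Let $L$ be tolerant. There is an agenda on which some proportional rule is admissible for every odd $n$, but no computable proportional rule is.*

*Proof.* Let $T$ have tilings but no computable one. Proposition 16(a) gives a proportional rule for $\Phi_T$. Let $f$ be any such rule. With $n$ voters, its effective coalitions are those of size at least some $q_n$. Self-duality and the absence of three disjoint winning coalitions give $n/3<q_n\le(n+1)/2$.

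Let $n$ run through a subsequence of the products $1\cdot3\cdots(2\nu+1)$ along which $q_n/n$ tends to some $p\in[\frac13,\frac12]$. Place the voters at $0,\frac1n,\dots,\frac{n-1}n$. For each region $I$ we have $|N(I)|/n\to|I|$. So, for any fixed instance, the hypotheses of Lemma 14 eventually hold.

If $u$ has odd denominator, then eventually $|N([0,u))|=un$, and so $c_W(u)=f(u)$. Thus $f$ solves $\Sigma_T$ on the rationals of $Z$ with odd denominator. By Lemma 17, $f$ is not computable. ∎

Arrovian theorems use *unanimity* (U) in place of neutrality: a formula accepted by every voter is accepted by the group. Undecidability survives this change.

**Theorem 20.** *Let $L$ be tolerant. From $T$ one can compute an agenda on which a robustly consistent procedure satisfying (WR), (A), (I) and (U) exists for every odd $n$ if $T$ has a tiling, and for only finitely many $n$ otherwise.*

*Proof.* Take $(X,Y)$ from the proof of Theorem 5. Add a coordinate $(S,S')$ for each pair $S\subsetneq S'$ of old coordinates. Obtain $X'$ by giving type $t$ a $1$ there iff $t\in S'\setminus S$. Let $Y'$ contain the vectors whose old part lies in $Y$ and which have a $1$ at $(S,S')$ whenever they differ at $S$ and $S'$. Use the agenda $\Phi(X',Y')$.

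If $T$ has a tiling, apply the rule of Proposition 16(a) to the old issues and to the laws. Give a new coordinate the value $1$ iff at least one voter does. If the outcome differs at $S$ and $S'$, some voter has a type in $S'\setminus S$. So the outcome is $J(y,e)$ with $y\in Y'$, and Lemma 8 applies.

Conversely, take a procedure as in the statement, and consider profiles in which every voter has $e=1$. By (U), (WR) and Lemma 8, the outcomes are sets $J(y,1)$ with $y\in Y'$. Given $S\subsetneq S'$ and a coalition $C$, give its members a type in $S$ and the other voters a type outside $S'$. By (U), the outcome has a $0$ at $(S,S')$. So $C$ wins on $S$ iff it wins on $S'$.

The nonempty proper subsets of $[k]$ are connected under comparability. Hence one anonymous family governs all old coordinates, and it preserves $(X,Y)$. If $T$ has no tiling, Lemma 12 and Proposition 16(b) give $n\le1/\delta$. ∎

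Finally, a constraint pair is a *Boolean promise template* in the terminology of constraint satisfaction, and the families that preserve it are its *polymorphisms*. Brakensiek, Guruswami, Wrochna and Živný (2020) proved that the combined linear and affine relaxation BLP+AIP solves a template iff it has block-symmetric polymorphisms whose smallest block is arbitrarily large.

**Corollary 21.** *It is undecidable whether a Boolean promise template has symmetric polymorphisms of infinitely many arities. It is also undecidable whether it is solved by BLP+AIP.*

*Proof.* If $T$ has a tiling, the pair $(X,Y)$ of Theorem 5 has symmetric polymorphisms of all odd arities. Otherwise, every polymorphism has a voter of power at least $\delta$. Voters in one symmetry block have equal power, so some block has size at most $1/\delta$. ∎

## 9. Related work

The classical agenda characterisations hold individuals and group to the same standard of consistency. So does the model for general logics of Dietrich (2007). In that setting procedures can be composed, and Kirousis, Kolaitis and Livieratos (2021) give polynomial-time tests for non-dictatorial aggregation on explicitly listed domains.

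The two-logics model and robust consistency are taken from Porello (2017). His results mainly concern *safety*, which requires all procedures in a class to be consistent. Possibility requires only one. Endriss (2018) studies separate input and output constraints, and characterises the pairs for which the majority rule works. Theorem 9 shows that every constraint pair, in the sense of Section 5, already arises inside one fixed logic such as MLL or R. Filmus (2026) reduces notions of triviality for the polymorphisms of such pairs to checks at small arity. Our results show that anonymity admits no such reduction.

The closest earlier work is Larrauri (2025). He reduces tiling problems to the existence of polymorphisms of promise templates. He obtains undecidability for BLP, AIP, BLP+AIP and cyclic polymorphisms, together with non-computability results. The idea of imposing a partial tiling on the subset sums of a weight vector, which underlies (W3), comes from there.

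Some of his templates have a two-element input domain, but their output domains are large. He notes that his results do not cover the Boolean setting. Coding a large output domain in bits gives different rules on different issues, so his theorem on BLP is close to the "every $n$" aspect of Theorem 20. The List–Pettit axioms instead demand a single self-dual rule with two outputs. That rule has to determine the weights and carry the tiling at once, which is what Lemma 14 achieves. The same lemma yields the bound on power in Theorem 5(b).

Identity (2) is a trade in the sense of Taylor and Zwicker (1992), who use trades to characterise weighted games. Kalai's theorem was applied to monotone Boolean polymorphisms by Brakensiek, Guruswami and Sandeep (2021). Here it is applied to the effective coalitions of a rule that need not be monotone.

## 10. Conclusions and future work

With classical voters and a tolerant collective logic, the boundary between List–Pettit possibility and impossibility is not computable. This is so even for logics such as MLL, in which provability is decidable. The source of the difficulty is that outcomes can no longer be used as inputs, so large electorates do not reduce to small ones.

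Three limitations remain. Our agendas are very large, and useful classes of small agendas may still have simple characterisations. The rules of Theorem 5(a) are non-monotone on close votes in large electorates. This is unavoidable, since majority is the only monotone, anonymous and self-dual family with $\emptyset$ losing. Finally, tolerance is a sufficient condition for undecidability, and we have not shown that it is necessary. We do not know whether the problem is undecidable for every substructural logic in which some classical contradiction is consistent.

## References

Börger, E., Grädel, E., and Gurevich, Y. (1997). *The Classical Decision Problem*. Springer.

Brakensiek, J., Guruswami, V., and Sandeep, S. (2021). Conditional dichotomy of Boolean ordered promise CSPs. In *Proceedings of ICALP 2021*.

Brakensiek, J., Guruswami, V., Wrochna, M., and Živný, S. (2020). The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. *SIAM Journal on Computing*, 49.

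Dietrich, F. (2007). A generalised model of judgment aggregation. *Social Choice and Welfare*, 28.

Dietrich, F. and List, C. (2007). Arrow's theorem in judgment aggregation. *Social Choice and Welfare*, 29.

Dokow, E. and Holzman, R. (2010). Aggregation of binary evaluations. *Journal of Economic Theory*, 145.

Endriss, U. (2018). Judgment aggregation with rationality and feasibility constraints. In *Proceedings of AAMAS 2018*, 946–954.

Filmus, Y. (2026). Triviality of promise polymorphisms. arXiv:2607.27057.

Hanf, W. (1974). Nonrecursive tilings of the plane I. *Journal of Symbolic Logic*, 39.

Kalai, G. (2004). Social indeterminacy. *Econometrica*, 72.

Kirousis, L., Kolaitis, P. G., and Livieratos, J. (2021). On the computational complexity of non-dictatorial aggregation. *Journal of Artificial Intelligence Research*, 72.

Larrauri, A. (2025). Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639.

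List, C. and Pettit, P. (2002). Aggregating sets of judgments: an impossibility result. *Economics and Philosophy*, 18.

Moraschini, T., Raftery, J. G., and Wannenburg, J. J. (2019). Varieties of De Morgan monoids: minimality and irreducible algebras. *Journal of Pure and Applied Algebra*, 223. arXiv:1801.06650.

Nehring, K. and Puppe, C. (2007). The structure of strategy-proof social choice. Part I. *Journal of Economic Theory*, 135.

Porello, D. (2013). A proof-theoretical view of collective rationality. In *Proceedings of IJCAI 2013*, 317–323.

Porello, D. (2017). Judgment aggregation in non-classical logics. *Journal of Applied Non-Classical Logics*, 27. arXiv:1711.03742.

Taylor, A. and Zwicker, W. (1992). A characterization of weighted voting. *Proceedings of the American Mathematical Society*, 115.
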